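\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Rel}[1]{\mathrm{Re}_{#1}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Optimality of Successive Relaying in the Balanced
Half-Duplex Diamond Channel with Fixed Scheduling and Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source communicates with a destination over Gaussian links, through
two half-duplex relays that do not hear each other. The schedule is
chosen in advance, and power cannot be moved between transmission
phases. Bagheri, Motahari and Khandani showed that successive relaying
achieves the capacity of this channel when it is balanced, meaning
that the two first-hop capacities and the two second-hop capacities
have the same non-zero product. We give a short, self-contained proof
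in which no optimization over schedules is solved. For any split of
the time, successive relaying achieves a sum of two minima. We show
that the same expression, with each minimum replaced by a maximum, is
an upper bound on the capacity. In a balanced channel, one split makes
the two expressions identical.
\end{abstract}

\section{Introduction}

A \emph{half-duplex} relay has to divide its time between listening
and transmitting. A converse for a network of such relays must
therefore cover every schedule as well as every code. The smallest
network with parallel relays is the \emph{diamond channel}, whose
full-duplex version was studied by Schein and Gallager
\cite{Schein}. Xue and Sandhu \cite{Xue} treated the half-duplex
version. They computed the rate of \emph{successive relaying}, in
which the two relays take turns, and showed that it is optimal for
certain symmetric gains. Bagheri, Motahari and Khandani
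\cite[Theorem~1]{BMK08} extended the optimality, for schedules chosen
in advance and fixed powers, to all non-zero link capacities with
$C_{01}C_{02}=C_{13}C_{23}$. Here node $0$ is the source, nodes $1$
and $2$ are the relays, and node $3$ is the destination.

The two earlier proofs known to us begin with the half-duplex cut-set
bound \cite{Khojastepour}, which in this network is a linear program
with four cuts and four joint relay states. In \cite{BMK08}, a
candidate schedule is proposed, its value is matched with the rate
formula of \cite{Xue}, and a perturbation of its four coordinates
shows that it cannot be improved. In \cite{BMK09}, the same authors
obtain the result from the dual program, which they also use to
approach the capacity within $0.71$ bits for arbitrary gains.

In this paper, the theorem is read off from one pair of inequalities.
In the model of \cite{BMK08}, for all non-zero link capacities and
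every $\lambda\in(0,1)$, with $\bar\lambda=1-\lambda$, the capacity
$C$ satisfies
\begin{align}
C&\leq\max\{\lambda C_{01},\bar\lambda C_{13}\}
      +\max\{\lambda C_{23},\bar\lambda C_{02}\},\label{eq:upper}\\
C&\geq\min\{\lambda C_{01},\bar\lambda C_{13}\}
      +\min\{\lambda C_{23},\bar\lambda C_{02}\}.\label{eq:lower}
\end{align}
The product condition says that a single $\lambda$ equalizes both
pairs in braces. The schedule drops out of (\ref{eq:upper}) one relay
at a time, because an average of two numbers is at most the larger
one. Thus there are no joint states to tabulate, no primal or dual
program to set up, and no candidate to perturb. The broadcast and
multiple-access cuts, the network cut-set theorem and the rate formula
of \cite{Xue} are not needed either. Only point-to-point facts are
quoted.

Several ingredients come from earlier work. The two cuts that we use
are the ones singled out in \cite{BMK08}, and our bound on each is the
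usual cut-set argument \cite{Cover}, specialized to this network.
Averaging cuts is the elementary half of the duality used in
\cite{BMK09}, and our weights can be read as a dual solution. Jain,
Mohajer and Cardone \cite[Sec.~IV-B]{Jain} bound cuts through the
listening fractions of the individual relays, and then average them,
in their study of relay selection. Our contribution is the arrangement
of these ideas into the matching pair
(\ref{eq:upper})--(\ref{eq:lower}), with a direct proof.

\subsection{Notations}
Sequences are written in boldface, logarithms are to base $2$, and
$\bar u$ stands for $1-u$. Differential entropy is denoted by
$\ent(\cdot)$, and $\mathcal{CN}(0,s)$ is the circularly symmetric
complex Gaussian law of variance $s$.

\section{Transmission Model}\label{sec:model}

The nodes $0,1,2,3$ are also called S, $\Rel{1}$, $\Rel{2}$ and D.
Each has one antenna. A code of length $T$ includes a \emph{schedule},
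that is, two arbitrary sets
$\mathcal{L}_1,\mathcal{L}_2\subseteq\{1,\dots,T\}$ chosen in advance.
Relay $i$ listens in the slots of $\mathcal{L}_i$, where $X_i[k]=0$,
and is in transmit mode in all other slots. In particular, the relays
may listen together or transmit together. The received signals are
\begin{align*}
Y_i[k]&=h_{0i}X_0[k]+N_i[k], && k\in\mathcal{L}_i,\quad i=1,2,\\
Y_3[k]&=h_{13}X_1[k]+h_{23}X_2[k]+N_3[k], && 1\leq k\leq T.
\end{align*}
The coefficients $h_{ij}$ are constant. The noise samples
$N_j[k]\sim\mathcal{CN}(0,\sigma_j^2)$ are independent of one another
and of the message. For $i=1,2$, the sequences $\mathbf{Y}_i$ and
$\mathbf{N}_i$ are indexed by $\mathcal{L}_i$.

At rate $R$, the message $W$ is uniform on at least $2^{TR}$ values.
The sequence $\mathbf{X}_0$ is a function of $W$, the symbol $X_i[k]$
is a function of what relay $i$ received before slot $k$, and D
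estimates $W$ from $\mathbf{Y}_3$. The capacity $C$ is the supremum of
the rates at which the error probability $\epsilon$ can be made to
vanish as $T\to\infty$.

Node $i$ has a fixed power budget $P_i$. For each link $i\to j$, the
average of $\E|X_i[k]|^2$ over the slots in which that link is active
is at most $P_i$. The link $0\to i$ is active on $\mathcal{L}_i$, and
the link $i\to3$ is active outside $\mathcal{L}_i$. The link
capacities
\[
C_{ij}=\log\left(1+|h_{ij}|^2P_i/\sigma_j^2\right)
\]
are assumed to be non-zero.

This is the setting of \cite{BMK08}. The cut-set bound there applies
the budgets within each joint state of the relays, which implies the
constraint above. Our scheme meets the budgets in each state and for
each codeword, so the results hold under either convention. As in
\cite{BMK08}, the model excludes conveying information through the
choice of the schedule itself \cite{Kramer}.

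\emph{Successive relaying} with parameter $\lambda$ divides time into
frames of two stages:
\begin{enumerate}
\item For a fraction $\lambda$ of the frame, the active links are
$0\to1$ and $2\to3$.
\item For the other fraction $\bar\lambda$, the active links are
$0\to2$ and $1\to3$.
\end{enumerate}
Each relay decodes its data before forwarding it.

Besides data processing and the subadditivity of entropy, we use three
textbook facts \cite{Cover}.
\begin{itemize}
\item \emph{Maximum entropy:} a complex random variable $V$ with
$\E|V|^2=s$ has $\ent(V)\leq\log(\pi es)$, with equality for
$V\sim\mathcal{CN}(0,s)$.
\item \emph{Fano's inequality:}
$(1-\epsilon)TR\leq I(W;\mathbf{Y}_3)+1$.
\item \emph{Shannon's coding theorem:} on a single Gaussian link
$i\to j$, any rate below $C_{ij}$ is attained with vanishing maximal
error probability by codewords that each have average power at most
$P_i$.
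\end{itemize}

\section{Two-Cut Upper Bound}

\begin{lem}\label{lem:upper}
In the model of Section~\ref{sec:model}, the bound (\ref{eq:upper})
holds for every $\lambda\in(0,1)$.
\end{lem}

\begin{IEEEproof}
Take any code. Let $x$ be the fraction of slots in which $\Rel{1}$
listens, and let $y$ be the fraction in which $\Rel{2}$ transmits. Put
\[
\mathbf{Z}=\mathbf{Y}_3-h_{13}\mathbf{X}_1
          =h_{23}\mathbf{X}_2+\mathbf{N}_3 .
\]
Since $\mathbf{X}_1$ is a function of $\mathbf{Y}_1$, the pair
$(\mathbf{Y}_1,\mathbf{Z})$ determines $\mathbf{Y}_3$. The pair
$(W,\mathbf{N}_2)$ determines $\mathbf{X}_0$ and $\mathbf{X}_2$, and
is independent of $(\mathbf{N}_1,\mathbf{N}_3)$. Hence
\begin{align}
I(W;\mathbf{Y}_3)
&\leq I(W,\mathbf{N}_2;\mathbf{Y}_1,\mathbf{Z})
 =\ent(\mathbf{Y}_1,\mathbf{Z})-\ent(\mathbf{N}_1)-\ent(\mathbf{N}_3)
 \nonumber\\
&\leq\sum_{k\in\mathcal{L}_1}
   \log\Big(1+\frac{|h_{01}|^2\,\E|X_0[k]|^2}{\sigma_1^2}\Big)
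 +\sum_{k\notin\mathcal{L}_2}
   \log\Big(1+\frac{|h_{23}|^2\,\E|X_2[k]|^2}{\sigma_3^2}\Big)
 \nonumber\\
&\leq T\,(xC_{01}+yC_{23}).\label{eq:cutA}
\end{align}
The second line uses subadditivity and then maximum entropy for each
sample; the samples $Z[k]$ with $k\in\mathcal{L}_2$ are pure noise and
contribute zero. The third line uses the concavity of the logarithm
and the power constraints. Exchanging the two relays gives
\begin{equation}\label{eq:cutB}
I(W;\mathbf{Y}_3)\leq T\,(\bar xC_{13}+\bar yC_{02}).
\end{equation}
Now add $\lambda$ times (\ref{eq:cutA}) to $\bar\lambda$ times
(\ref{eq:cutB}), and group the terms by relay:
\begin{equation}\label{eq:average}
\frac1T\,I(W;\mathbf{Y}_3)\leq
 \big[x\cdot\lambda C_{01}+\bar x\cdot\bar\lambda C_{13}\big]
+\big[y\cdot\lambda C_{23}+\bar y\cdot\bar\lambda C_{02}\big].
\end{equation}
Each bracket is an average of two numbers, so it is at most their
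maximum. Fano's inequality, with $T\to\infty$ and $\epsilon\to0$,
yields (\ref{eq:upper}).
\end{IEEEproof}

\section{Achievable Rate and Optimality of Successive Relaying}

The lower bound is the decode-and-forward rate underlying \cite{Xue}.
We include its standard proof for completeness.

\begin{lem}\label{lem:lower}
In the model of Section~\ref{sec:model}, successive relaying with
parameter $\lambda\in(0,1)$ achieves every rate below the right-hand
side of (\ref{eq:lower}).
\end{lem}

\begin{IEEEproof}
Choose positive $R_1$ and $R_2$ below the first and the second minimum
in (\ref{eq:lower}), respectively. Use $K+1$ frames of $n$ slots, each
with a first stage of $\lfloor\lambda n\rfloor$ slots. In each of the
first $K$ frames, S sends $\lceil nR_i\rceil$ new bits to relay $i$,
for $i=1,2$. The relay decodes them and sends them to D in the next
frame.

No receiver hears two transmitters at once. For large $n$, each of
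these $4K$ transmissions therefore uses a single Gaussian link at a
rate bounded away from its capacity from below. By Shannon's theorem
and the union bound, $\epsilon\to0$ as $n\to\infty$ with $K$ fixed.
The rate tends to $(R_1+R_2)K/(K+1)$, and $K$ is arbitrary.
\end{IEEEproof}

The theorem of \cite{BMK08} follows by making the two bounds meet.

\begin{thm}\label{thm:main}
Consider the diamond channel of Section~\ref{sec:model}, with
schedules chosen in advance, fixed power budgets and non-zero link
capacities. If $C_{01}C_{02}=C_{13}C_{23}$, then successive relaying
achieves the capacity, which is
\[
C=\frac{C_{01}(C_{13}+C_{02})}{C_{01}+C_{13}}.
\]
\end{thm}

\begin{IEEEproof}
Let $\lambda=C_{13}/(C_{01}+C_{13})$. Then
$\lambda C_{01}=\bar\lambda C_{13}$, and the hypothesis, divided by
$C_{01}+C_{13}$, reads $\bar\lambda C_{02}=\lambda C_{23}$. So the
bounds of Lemmas~\ref{lem:upper} and~\ref{lem:lower} both equal
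$\bar\lambda(C_{13}+C_{02})$.
\end{IEEEproof}

\emph{Remark 1:} The proof also recovers the fact that $C$ equals the
value of the cut-set program in \cite{BMK08}. In the notation of that
paper, $x=t_1+t_3$ and $y=t_3+t_4$, and the right-hand sides of
(\ref{eq:cutA}) and (\ref{eq:cutB}) are $TR_{C_3}$ and $TR_{C_2}$.
With the hypothesis and the $\lambda$ of Theorem~\ref{thm:main}, the
right-hand side of (\ref{eq:average}) equals $C$ for every schedule,
so the value of the program is at most $C$. At
$(t_1,t_2,t_3,t_4)=(0,\bar\lambda,\lambda,0)$, all four cuts equal
$C$, since each contains one link of each relay.

\emph{Remark 2:} Neither lemma uses the product condition. Without it,
the same $\lambda$ still equalizes the first pair, so successive
relaying comes within
\[
|\lambda C_{23}-\bar\lambda C_{02}|
=\frac{|C_{01}C_{02}-C_{13}C_{23}|}{C_{01}+C_{13}}
\]
of the capacity in the model of Section~\ref{sec:model}.

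\section{Conclusion}

For the half-duplex diamond channel with schedules chosen in advance
and fixed powers, replacing the minima by maxima in the rate of
successive relaying gives an upper bound on the capacity. For non-zero
links with $C_{01}C_{02}=C_{13}C_{23}$, one split of the time makes
this replacement change nothing, which proves the theorem of Bagheri,
Motahari and Khandani.

\begin{thebibliography}{9}

\bibitem{Schein}
B.~Schein and R.~Gallager,
``The Gaussian parallel relay network,''
in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2000.

\bibitem{Xue}
F.~Xue and S.~Sandhu,
``Cooperation in a half-duplex Gaussian diamond relay channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, pp.~3806--3814,
Oct. 2007.

\bibitem{BMK08}
H.~Bagheri, A.~S. Motahari, and A.~K. Khandani,
``On the capacity of the diamond half-duplex relay channel,''
arXiv:0805.2641, 2008.

\bibitem{Khojastepour}
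M.~A. Khojastepour, A.~Sabharwal, and B.~Aazhang,
``Bounds on achievable rates for general multi-terminal networks with
practical constraints,''
in \emph{Proc. 2nd Int. Workshop Inf. Process. Sensor Netw.},
Palo Alto, CA, Apr. 2003.

\bibitem{BMK09}
H.~Bagheri, A.~S. Motahari, and A.~K. Khandani,
``On the capacity of the half-duplex diamond channel,''
arXiv:0911.1426, 2009.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas,
\emph{Elements of Information Theory}, 2nd ed.
Wiley, 2006, Chapters 2, 8, 9 and 15.

\bibitem{Jain}
S.~Jain, S.~Mohajer, and M.~Cardone,
``Best relay selection in Gaussian half-duplex diamond networks,''
arXiv:2001.02851, 2020.

\bibitem{Kramer}
G.~Kramer,
``Models and theory for relay channels with receive constraints,''
in \emph{Proc. 42nd Allerton Conf. Commun., Control, Comput.},
Monticello, IL, 2004.

\end{thebibliography}
\end{document}
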